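# Controlled Linear Programming: A Short Proof for Coefficient Sums at Most One, and NP-Completeness for Integer Coefficients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Björklund, Nilsson, Svensson, and Vorobyov place the decision version of the Controlled LP-Problem in NP∩coNP in three cases where stable strategies are optimal, and also for nonnegative integer coefficients. We derive the first half of this result from one chain of inequalities. The chain shows that stable strategies are optimal in the two discounted cases and, given a finite optimum and no zero-weight cycles, in the univariate non-discounted case. It also gives NP∩coNP-membership for rational instances in which the nonnegative coefficients of each right-hand side sum to at most one.

We do not prove the second half, their Theorem 8.1. We show instead that it is *equivalent to* NP = coNP: the problem is NP-complete even when one coefficient is 2 and all others are 0 or 1.

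The published argument needs an optimal positional strategy for the opponent, which may not exist. For instances that have one, we obtain short certificates for both answers, with arbitrary nonnegative rational coefficients.

**Contents**

1. Introduction
2. The Controlled Linear Programming Problem
3. Stability and Optimality
4. The Positive Integer Case is NP-Complete
5. NP∩coNP Case: Optimal Opponent Strategies
6. Conclusions

## 1 Introduction

A controller picks one linear program out of an exponentially large family and claims that no other member has a larger optimum. What short evidence can support this claim? A small example shows the difficulty.

**Two Variables.** We maximize $x+y$. The controller keeps one of the two constraints on $x$, while both constraints on $y$ are compulsory:

$$\begin{cases}x\le 0,\\ x\le 2y-2,\end{cases}\qquad\qquad \begin{cases}y\le x,\\ y\le 1.\end{cases}\tag{1}$$

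The best value is $0$. Indeed, $y\le1$ forces $x\le 0$ under either choice, and then $y\le x$ forces $y\le0$. This argument uses both constraints on $y$, one after the other, and neither suffices alone. Is such an argument always short? The answer depends on whether a right-hand side can magnify its variables, as $2y$ does.

The Controlled LP-Problem is due to Björklund, Nilsson, Svensson, and Vorobyov [2]. Their main result has two halves.

- **(A)** Stable strategies are optimal in the univariate and multivariate discounted cases. They are also optimal in the univariate non-discounted case, given a finite optimum and no zero-weight cycles. These three cases are in NP∩coNP [2, Theorems 7.1–7.3 and Section 7.4].
- **(B)** The problem with nonnegative integer coefficients is in NP∩coNP [2, Theorem 8.1].

We prove (A) in full (Section 3). In [2] it takes three separate arguments, each with a potential transformation and an auxiliary game. We use a single lemma with a one-line computation. For the discounted cases this computation is Shapley's contraction estimate [17]. The gain is that its equality case also settles the non-discounted case and gives NP∩coNP-membership whenever all coefficient sums are at most one. Membership in this generality also follows from Bodirsky and Mamino [5], who use stochastic mean payoff games. Condon's proof for simple stochastic games [8] passes to stopping games. Our proof needs no games and no reduction.

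Statement (B) cannot be proved without proving NP = coNP, because the integer case is NP-complete (Section 4). Example (1) already exposes the gap in the published proof. In Section 5 we prove what the method of that proof can deliver, for all nonnegative rational coefficients: short certificates when the opponent has an optimal positional strategy.

The sequels [3, 4] study further conditions for optimality and NP∩coNP-membership; we have seen only their abstracts. A recent preprint [14] reports polynomial algorithms for turn-based stochastic games and for contraction maps (see also [9]). We do not use it.

**Notations, Conventions.** Inequalities, maxima, and minima of vectors are taken componentwise, and $\mathbf 1$ is the all-ones vector. In complexity statements the data are rational and written in binary. *Short* means of size polynomial in the input.

## 2 The Controlled Linear Programming Problem

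An instance $S$ has real variables $x_1,\dots,x_n$, each either *controlled* or *uncontrolled*. The variable $x_i$ comes with a nonempty finite set $C_i$ of functions $c(\mathbf x)=\mathbf a^T\mathbf x+w$, where $\mathbf a\ge \mathbf 0$. Each stands for the constraint $x_i\le c(\mathbf x)$, whose *coefficient sum* is $\mathbf 1^T\mathbf a$. In [2] instances are *bipartite*: the right-hand sides for a variable contain only variables of the other type. Our upper bounds do not need this restriction, and our lower bound respects it.

**Definition 2.1** *A* strategy *$\sigma$ selects one constraint for each controlled variable. The linear program $S(\sigma)$ maximizes $\mathbf 1^T\mathbf x$ subject to the selected constraints and all constraints of uncontrolled variables. The largest optimum over all strategies is $\operatorname{val}S\in[-\infty,+\infty]$, and a strategy attaining it is* optimal. *The* decision problem *asks, given $k$, whether $\operatorname{val}S\ge k$.* □

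A finite value is a short rational, so a small shift of $k$ converts between this question and its strict version.

Define a monotone continuous map $F$ by

$$F_i(\mathbf x)=\max_{c\in C_i}c(\mathbf x)\ \text{ for controlled }x_i,\qquad F_i(\mathbf x)=\min_{c\in C_i}c(\mathbf x)\ \text{ otherwise}.$$

A vector $\mathbf x$ is feasible for some $S(\sigma)$ exactly when $\mathbf x\le F(\mathbf x)$. We call such a vector a *solution*.

Suppose $S(\sigma)$ has a finite optimum, attained at $\mathbf u$. The strategy $\sigma$ is *stable* if no constraint of a controlled variable has a larger right-hand side at $\mathbf u$ than the selected one. Every variable has a constraint in $S(\sigma)$ that is tight at $\mathbf u$, since otherwise it could be raised without violating any constraint. Hence

$$\sigma\text{ is stable}\iff F(\mathbf u)=\mathbf u.\tag{2}$$

We use two standard facts [16]. Linear programs can be solved in polynomial time. A solvable rational system of weak or strict linear inequalities has a short rational solution.

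Thus the decision problem is in NP. Moreover, we can compute in polynomial time an integer $M>|k|$ such that a YES-instance has a solution with $\mathbf 1^T\mathbf x\ge k$ and $\mathbf x\le M\mathbf 1$. Put

$$H(\mathbf x)=\max(F(\mathbf x),-nM\mathbf 1),\qquad G(\mathbf x)=\min(H(\mathbf x),M\mathbf 1).$$

**Lemma 2.2** *The answer is YES if and only if some $\mathbf x\le G(\mathbf x)$ has $\mathbf 1^T\mathbf x\ge k$.*

**Proof.** A solution $\mathbf x\le M\mathbf 1$ satisfies $\mathbf x\le G(\mathbf x)$. Conversely, $\mathbf x\le M\mathbf 1$ and $\mathbf 1^T\mathbf x\ge k>-M$ give $x_i>-nM$ for every $i$. So $\mathbf x\le H(\mathbf x)$ implies $\mathbf x\le F(\mathbf x)$. □

## 3 Stability and Optimality

Everything in this section comes from looking at a coordinate where one vector exceeds another by the most.

**Lemma 3.1** *Let all coefficient sums be at most one. Let $\mathbf x$ be a solution and $\mathbf u$ any vector. Suppose $t=\max_i(x_i-u_i)$ is positive, and let $I$ be the set of indices attaining it. If $i\in I$ and $F_i(\mathbf u)\le u_i$, then:*

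1. *$F_i(\mathbf u)=u_i$;*
2. *some constraint of $x_i$ is tight at $\mathbf u$, has coefficient sum one, and has only variables with indices in $I$ on its right-hand side.*

**Proof.** Take $c\in C_i$ attaining $F_i(\mathbf x)$ if $x_i$ is controlled, and attaining $F_i(\mathbf u)$ otherwise. Either way, $x_i\le c(\mathbf x)$ and $c(\mathbf u)\le F_i(\mathbf u)\le u_i$. With $\mathbf a$ the coefficient vector of $c$,

$$t=x_i-u_i\le c(\mathbf x)-c(\mathbf u)=\mathbf a^T(\mathbf x-\mathbf u)\le(\mathbf 1^T\mathbf a)\,t\le t .$$

So equality holds throughout. The first equality gives $c(\mathbf u)=F_i(\mathbf u)=u_i$, the second gives $a_j=0$ for $j\notin I$, and the third gives $\mathbf 1^T\mathbf a=1$. □

### 3.1 Discounted Cases

The next theorem contains Theorems 7.1 and 7.2 of [2].

**Theorem 3.2** *If all coefficient sums are less than one, then every feasible $S(\sigma)$ has a finite optimum, and every stable strategy is optimal.*

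**Proof.** Let $\delta<1$ bound the coefficient sums and $W$ the constant terms. If the largest coordinate $\mu$ of a solution is positive, then $\mu\le\delta\mu+W$. This proves finiteness.

Let $\mathbf u$ be the optimum of a stable strategy. By (2) and Lemma 3.1, a solution $\mathbf x\not\le\mathbf u$ would yield a constraint with coefficient sum one, and there is none. □

### 3.2 Univariate Non-Discounted Case

Here each constraint is $x_i\le w$ or $x_i\le x_j+w$. The latter is viewed as an edge from $i$ to $j$ of weight $w$. The next theorem contains Theorem 7.3 of [2].

**Theorem 3.3** *If this graph has no cycle of weight zero, then every stable strategy with a finite optimum is optimal.*

**Proof.** Let $\mathbf u$ be that optimum, and suppose $\mathbf x\not\le\mathbf u$ is a solution. By (2) and Lemma 3.1, every $i\in I$ has an edge to some $j\in I$ of weight $u_i-u_j$. Following these edges produces a cycle of weight zero. □

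### 3.3 NP∩coNP-Membership

The following theorem covers all three cases, with no assumption on cycles, feasibility, or boundedness. Its certificate is a strict supersolution, as in Collatz–Wielandt arguments for games [1].

**Theorem 3.4** *For instances whose coefficient sums are all at most one, the decision problem is in* NP∩coNP.

**Proof.** We show that the answer is NO exactly when some $\mathbf v$ satisfies

$$\mathbf 1^T\mathbf v<k\qquad\text{and}\qquad v_i>\min(F_i(\mathbf v),M)\ \text{ for all }i.\tag{3}$$

Suppose (3) holds and $\mathbf x\le M\mathbf 1$ is a solution with $\mathbf 1^T\mathbf x\ge k$. At an index $i$ maximizing $x_i-v_i$ we have $v_i<x_i\le M$. Hence $v_i>F_i(\mathbf v)$, contrary to Lemma 3.1(1).

Conversely, suppose the answer is NO. For $0<\varepsilon\le1$, the monotone map $G+\varepsilon\mathbf 1$ sends the cube $[-nM,M+1]^n$ into itself. By the Knaster–Tarski theorem [18] it has a fixed point $\mathbf v^\varepsilon$, and this point satisfies the second condition of (3). A limit point of the $\mathbf v^\varepsilon$ as $\varepsilon\to0$ is fixed by $G$, so by Lemma 2.2 its coordinate sum is below $k$. Hence some $\mathbf v^\varepsilon$ satisfies (3).

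Finally, fix in each minimum of (3), including those inside $F$, a term attaining it at $\mathbf v^\varepsilon$. This leaves a solvable system of polynomially many strict linear inequalities that implies (3). A short solution of that system is the certificate. □

The general principle in [2], that membership follows wherever stability implies optimality, needs only one more remark. When $\operatorname{val}S$ is finite, an optimal strategy is stable, since $F_i(\mathbf u)>u_i$ would let us raise $u_i$. For a NO-instance in such a class, this strategy is a certificate that one linear program checks. This completes the proof of (A).

## 4 The Positive Integer Case is NP-Complete

Section 8 of [2] assumes *retreats*: for a large $R$, each controlled variable has the option $x_i\le-R$, and each uncontrolled variable has the constraint $x_i\le R$. They do not help.

**Theorem 4.1** *The decision problem with nonnegative integer coefficients is* NP-*complete. This holds even for bipartite instances with retreats and integer constants, in which every right-hand side has at most one variable, one coefficient is 2, and all other nonzero coefficients are 1.*

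**Corollary 4.2** *Theorem 8.1 of* [2] *is true if and only if* NP = coNP. □

Monotone constraints cannot compute $|e|$ from $e$. They can, however, compute the pair $y\pm|e|$ from the pair $y\pm e$, by taking a maximum and a minimum. We borrow this folding, and the idea of measuring values against a linear function, from the lower bounds of Fearnley, Ibsen-Jensen, and Savani for priced timed games [10]. We add a feedback from the last pair to $y$, and run two such chains on the same $y$.

For $\mathbf d=(d_1,\dots,d_m)$, let $\Sigma(\mathbf d)$ be the set of all sums $\pm d_1\pm\dots\pm d_m$.

**Lemma 4.3** *Let $d_1,\dots,d_m$ be positive, with $d_j\ge d_{j+1}+\dots+d_m$ for every $j$. For real $y$ put $p_0=2y$, $q_0=0$, and*

$$p_j=\max(p_{j-1},q_{j-1})-d_j,\qquad q_j=\min(p_{j-1},q_{j-1})+d_j .$$

*Then $y\le\min(p_m,q_m)$ if and only if $y\in\Sigma(\mathbf d)$.*

**Proof.** By induction, $p_j=y+e_j$ and $q_j=y-e_j$, where $e_0=y$ and $e_j=|e_{j-1}|-d_j$. So the inequality says that $e_m=0$.

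Let $\Sigma_j=\Sigma(d_{j+1},\dots,d_m)$, with $\Sigma_m=\{0\}$. The set $\Sigma_j$ is symmetric about zero, and $d_j+\Sigma_j$ has no negative element. Therefore

$$e_j\in\Sigma_j\iff|e_{j-1}|\in d_j+\Sigma_j\iff e_{j-1}\in\Sigma_{j-1}.$$

Hence $e_m=0$ if and only if $y=e_0\in\Sigma_0$. □

**Proof of Theorem 4.1.** We reduce from the NP-complete problem Partition [11]: given positive integers $s_1,\dots,s_m$, is $0\in\Sigma(\mathbf s)$? We pad the items with powers of two, a familiar device for subset sum problems (cf. [15]). Put

$$B=\sum_js_j,\qquad d_j=2^{m-j}B,\qquad d'_j=d_j+s_j,\qquad D=2^mB.$$

Both $\mathbf d$ and $\mathbf d'$ satisfy the hypothesis of Lemma 4.3, and their signed sums lie in $[-D,D]$. We claim that

$$0\in\Sigma(\mathbf s)\iff\Sigma(\mathbf d)\cap\Sigma(\mathbf d')\ne\emptyset.\tag{4}$$

From left to right, use the same signs in all three sums. Conversely, suppose $\sum\eta_jd_j=\sum\epsilon_jd'_j$ with $\eta_j,\epsilon_j=\pm1$. Then $\sum\epsilon_js_j=\sum(\eta_j-\epsilon_j)d_j$ is a multiple of $2B$ of absolute value at most $B$, so it is zero.

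*The instance.* Take uncontrolled variables $y,p_0,q_0$, with $p_0\le2y$ and $q_0\le0$. For $j=1,\dots,m$ take a controlled $p_j$ and an uncontrolled $q_j$, with

$$\text{optional: }\begin{cases}p_j\le p_{j-1}-d_j,\\ p_j\le q_{j-1}-d_j,\end{cases}\qquad\text{compulsory: }\begin{cases}q_j\le p_{j-1}+d_j,\\ q_j\le q_{j-1}+d_j.\end{cases}$$

Build a second chain $p'_j,q'_j$ in the same way from $\mathbf d'$, starting from the same $p_0,q_0$. The constraints of $y$ are

$$y\le p_m,\qquad y\le q_m,\qquad y\le p'_m,\qquad y\le q'_m,\qquad y\le D.$$

*The threshold.* Call the variables other than $y$ *gates*. Each gate depends only on $y$ and on earlier gates. Given $y$, set the gates in order to their $F$-values, and write $g_z(y)$ for the value that gate $z$ receives. On the two chains these are the numbers of Lemma 4.3.

Each $g_z$ is nondecreasing, and every solution satisfies $z\le g_z(y)$. So $\Phi(y)=y+\sum_zg_z(y)$ is strictly increasing and bounds the objective from above. Let $k=\Phi(-D)$, an integer computable in polynomial time.

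*Correctness.* A solution with objective at least $k$ has $-D\le y\le D$. It also has $y\le g_z(y)$ for $z=p_m,q_m,p'_m,q'_m$. By Lemma 4.3, $y\in\Sigma(\mathbf d)\cap\Sigma(\mathbf d')$. Conversely, any $y$ in this intersection, together with the values $g_z(y)$, is a solution with objective $\Phi(y)\ge k$. By (4), the reduction is correct.

*Bipartiteness and retreats.* Whenever a variable $z$ occurs in a right-hand side for a variable of its own type, replace that occurrence by a new gate $\hat z$ of the other type, with the constraint $\hat z\le z$. Then add retreats with any short integer $R\ge2D$.

For $|y|\le D$, induction gives $|e_j|\le D$ in both chains, so all gate values lie in $[-2D,2D]$ and the retreats do not change them. The argument above used only the monotonicity of the $g_z$ and their values on $[-D,D]$. It therefore still applies, with the new gates included in $\Phi$. □

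The bound in Theorem 3.4 is thus sharp, unless NP = coNP.

**Corollary 4.4** *For each fixed rational $\varepsilon\in(0,1]$, the decision problem with coefficient sums at most $1+\varepsilon$ is* NP-*complete.*

**Proof.** Start the chains with $p_0\le(1+\varepsilon)y$ and $q_0\le(1-\varepsilon)y$, so that $e_0=\varepsilon y$. Replace $D$ by $D/\varepsilon$. The same argument now tests whether $\varepsilon y\in\Sigma(\mathbf d)\cap\Sigma(\mathbf d')$. □

Each condition $x_i\le F_i(\mathbf x)$, and also $y\ge-D$, is preserved by componentwise maxima. So the reduction also shows that satisfiability of max-closed semilinear constraints is NP-hard, a question left open in [5]. The closest hardness results we know concern different problems. Chatterjee et al. [7] reduce Partition to min-max *equations* with nonnegative coefficients, and Bordeaux et al. [6] treat monotone inequalities in *integer* variables.

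## 5 NP∩coNP Case: Optimal Opponent Strategies

An *opponent strategy* $\tau$ selects one constraint for each uncontrolled variable. Deleting the other constraints of these variables gives an instance $S(\tau)$ with $\operatorname{val}S(\tau)\ge\operatorname{val}S$. Call $\tau$ *optimal* if equality holds.

### 5.1 The Gap

The NO-certificate in [2, Section 8] is a stable $\sigma$ together with a selection $\tau$ of constraints tight at its optimum, such that $\operatorname{val}S(\tau)$ is finite. Such a certificate is sound for all nonnegative coefficients.

**Proposition 5.1** *Let $\sigma$ be stable with optimum $\mathbf u$, let $\tau$ select constraints tight at $\mathbf u$, and let $\operatorname{val}S(\tau)$ be finite. Then $\sigma$ and $\tau$ are both optimal.*

**Proof.** A solution $\mathbf x$ of $S(\tau)$ satisfies a system $\mathbf x\le A\mathbf x+\mathbf w$ made of one constraint of $S(\tau)$ per variable. Stability and tightness give $A\mathbf u+\mathbf w\le\mathbf u$. Since $A\ge0$, the vector $\mathbf z=\max(\mathbf x-\mathbf u,\mathbf 0)$ satisfies $\mathbf z\le A\mathbf z$. Then $\mathbf x+t\mathbf z$ is a solution of $S(\tau)$ for every $t\ge0$, which forces $\mathbf z=\mathbf 0$. Hence $\operatorname{val}S(\tau)\le\mathbf 1^T\mathbf u\le\operatorname{val}S$. □

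The missing step in [2] is the existence of such a certificate. Example (1), with or without retreats, has value $0$, so it is a NO-instance for $k=1$. The only constraint on $y$ that is tight at the optimum $(0,0)$ is $y\le x$. If $\tau$ selects it, then $x=y=t$ is a solution of $S(\tau)$ for every $t\ge2$. If $\tau$ selects $y\le1$ or the retreat, then $(x,y)=(0,1)$ is a solution. So no opponent strategy is optimal.

### 5.2 Checking an Opponent Strategy

The algorithm below is the strategy iteration of Gawlitza and Seidl [12] (see also [13]), in dual form. In our situation each variable is switched at most once.

**Theorem 5.2** *For nonnegative rational coefficients, the decision problem can be solved in polynomial time when each uncontrolled variable has exactly one constraint.*

**Proof.** Now every $H_i$ is a maximum of affine functions, hence convex. By Lemma 2.2 it suffices to compute the greatest point of $P=\{\mathbf x:\mathbf x\le G(\mathbf x)\}$. For $J\subseteq\{1,\dots,n\}$ consider the polytope

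$$Q_J=\{\mathbf v:\ H_i(\mathbf v)\le v_i\le M\text{ for }i\in J,\quad v_i=M\text{ for }i\notin J\}.$$

We enlarge $J$ while keeping this invariant: *some $\mathbf w\in Q_J$ is an upper bound for $P$ and has $H_i(\mathbf w)<w_i$ for all $i\in J$.* Initially $J=\emptyset$ and $\mathbf w=M\mathbf 1$. The vector $\mathbf w$ is used only in the analysis.

Let $\mathbf v$ minimize $\mathbf 1^T\mathbf v$ over $Q_J$. By monotonicity $Q_J$ is closed under minima, so $\mathbf v\le\mathbf w$. Also $H_i(\mathbf v)=v_i$ for $i\in J$, since otherwise $v_i$ could be lowered. Put $\mathbf w^\theta=\mathbf v+\theta(\mathbf w-\mathbf v)$. Convexity gives

$$H_i(\mathbf w^\theta)<w^\theta_i\qquad\text{for }i\in J,\ 0<\theta\le1.\tag{5}$$

Given $\mathbf x\in P$, take the least $\theta\in[0,1]$ with $\mathbf x\le\mathbf w^\theta$. If $\theta>0$, then $x_i=w_i^\theta$ for some $i$ with $v_i<w_i$, and this $i$ lies in $J$. But then $w_i^\theta=x_i\le H_i(\mathbf x)\le H_i(\mathbf w^\theta)$, contrary to (5). So $\mathbf v$ is an upper bound for $P$.

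If $H_i(\mathbf v)\ge M$ for all $i\notin J$, then $\mathbf v\in P$ and we are done. Otherwise add to $J$ an index $i\notin J$ with $H_i(\mathbf v)<M$. By (5) and continuity, $\mathbf w^\theta$ with a small $\theta>0$ witnesses the invariant for the new $J$. In total we solve at most $n+1$ linear programs, each of polynomial size. □

**Corollary 5.3** *For nonnegative rational coefficients, the decision problem is in* NP∩coNP *under the promise that the opponent has an optimal strategy.*

**Proof.** A NO-certificate is an opponent strategy $\tau$ with $\operatorname{val}S(\tau)<k$, checked by Theorem 5.2. □

By Proposition 5.1, this covers every instance that the procedure of [2, Section 8] certifies.

## 6 Conclusions

Coefficient sums at most one give NP∩coNP-membership, and every larger bound gives NP-completeness. We close with two consequences for the questions listed in [2], and one new question.

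1. The general problem with nonnegative coefficients is in coNP only if NP = coNP.
2. Our reduction uses $O(m)$ variables. An algorithm for the integer case running in time $2^{o(n)}$ times a polynomial in the input size would therefore solve Partition in time $2^{o(m)}$ times such a polynomial.
3. Can one decide in polynomial time whether the opponent has an optimal strategy, and so remove the promise from Corollary 5.3?
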